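\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[left=2.5cm,top=3cm,bottom=3cm,right=2.5cm]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Cx}{{\mathbb C}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{re}{Remark}

\begin{document}

\begin{center}\Large
BACKTRACKING EXTRAGRADIENT ALGORITHMS CAN FAIL FOR\\
SMOOTH MONOTONE MAPPINGS IN HILBERT SPACE,\\
AND A HYBRID STEP RESTORES CONVERGENCE
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\subsection*{\normalsize ABSTRACT}
We study extragradient algorithms with backtracking for monotone mappings that are continuous but not uniformly continuous on bounded sets. For each choice of the line search parameters we construct a $C^\infty$ monotone mapping of $\ell^2$, of linear growth and with a unique zero, and a starting point for which no weak cluster point of the iterates is a zero. Without the growth bound, the construction also defeats hyperplane projection methods. For variational inequalities on a closed subspace, with the mapping defined on that subspace, a single continuous mapping defeats all step sizes that pass the usual norm test, from a ball of starting points. In that setting Halpern's modification can fail as well. We also prove two positive results for solvable problems in Hilbert space, with no uniform continuity. Tseng's algorithm converges weakly to a solution whenever the trajectories of the associated evolution equation do, and when it fails its weighted averages converge weakly to a solution. For a generalized equilibrium problem under the standard conditions on the bifunction, its hybrid form with two half-spaces always converges strongly.

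\medskip\noindent
2020 {\itshape Mathematics Subject Classification} 47H05, 47H20, 47J20, 47J25, 65K15.

\medskip\noindent
\textbf{KEYWORDS}: Equilibrium problems, continuous monotone mappings, extragradient method, line search, hybrid method, variational inequality problems.

\subsection*{\normalsize INTRODUCTION}
Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. A mapping $B:C\to H$ is \emph{monotone} if $\ip{Bx-By}{x-y}\ge0$ for all $x,y\in C$. Given $f:C\times C\to\R$, the \emph{generalized equilibrium problem} asks for $u\in C$ with
\begin{equation}\label{gep}
f(u,z)+\ip{Bu}{z-u}\ge0\qquad\forall\,z\in C.
\end{equation}
For $f=0$ this is the variational inequality for $B$ on $C$. The standard conditions on $f$ are that, for all $x,y,z\in C$,
\begin{itemize}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)+f(y,x)\le0$;
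\item[(A3)] $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous.
\end{itemize}
Under these conditions, \eqref{gep} is an inclusion $0\in Au+Bu$ with $A$ maximal monotone (Lemma \ref{bif}). We write $J_\la=(I+\la A)^{-1}$. For a variational inequality, $J_\la=P_C$.

Agha Ibiam, Madu, Ofoedu, Onyi and Zegeye \cite{AMOOZ} proposed a hybrid algorithm for finitely many problems \eqref{gep}, combined with fixed point problems, in Banach spaces. Its attractive feature is that $B$ is only assumed continuous and monotone, and is only evaluated, never inverted. In Hilbert space their step is $x\mapsto J_r(x-rBx)$. However, this map is not firmly nonexpansive, contrary to \cite[Lemma 10]{AMOOZ}, and \cite[Theorem 1]{AMOOZ} does not hold as stated. Indeed, let $C=\R^2$, let both of their monotone mappings be the rotation $B$ by a right angle, and let the other data be trivial. For $x_0\ne0$ and $r>0$ we have $\|x_0-rBx_0\|>\|x_0\|$, so their first half-space excludes the only solution $0$. The question behind their paper remains: \emph{which of the standard explicit algorithms converge when $B$ is merely continuous and monotone?}

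The classical remedy for rotations is the extragradient step of Korpelevich \cite{Kor}, to which Khobotov \cite{Kho} added a line search. We use the form given by Tseng \cite{Tseng}. Fix $\sigma>0$ and $\beta,\theta\in(0,1)$, and let $\Lambda=\{\sigma,\sigma\beta,\sigma\beta^2,\dots\}$. For $x_n\in C$ put
\begin{equation}\label{step}
y_n=J_{\la_n}(x_n-\la_nBx_n),\qquad w_n=y_n-\la_n(By_n-Bx_n),
\end{equation}
where $\la_n$ is the largest member of $\Lambda$ for which
\begin{equation}\label{test}
\la_n\|Bx_n-By_n\|\le\theta\|x_n-y_n\|.
\end{equation}
Starting from $x_0\in C$, Tseng's algorithm is
\begin{equation}\label{plain}
x_{n+1}=P_Cw_n.
\end{equation}
Two devices are commonly used to obtain strong convergence. The first is the anchoring of Halpern \cite{Hal},
\begin{equation}\label{halpern}
x_{n+1}=\al_nx_0+(1-\al_n)P_Cw_n,\qquad \al_n\in(0,1),\quad\al_n\to0,\quad\textstyle\sum_n\al_n=\infty.
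\end{equation}
The second is the hybrid step of Haugazeau \cite{Hau} (see also \cite{SS00,NT03}),
\begin{equation}\label{hybrid}
\left\{\begin{array}{l}
C_n=\{z\in H:\ \|z-w_n\|\le\|z-x_n\|\},\\
Q_n=\{z\in H:\ \ip{x_n-z}{x_0-x_n}\ge0\},\\
x_{n+1}=P_{C\cap C_n\cap Q_n}x_0.
\end{array}\right.
\end{equation}
For Lipschitz $B$, extragradient algorithms of these two types were studied by Kraikaew and Saejung \cite{KS} and by Nadezhkina and Takahashi \cite{NT06}, respectively.

Tseng proved weak convergence of \eqref{plain} for Lipschitz $B$, and also under a hypothesis of uniform continuity type together with a local boundedness condition. The hyperplane projection methods of Iusem and Svaiter \cite{IS} and of Solodov and Svaiter \cite{SS99} need only continuity in finite dimension. The infinite-dimensional version of Iusem and Nasri \cite{IN} assumes uniform continuity on bounded sets. Johnstone and Eckstein \cite{JE} showed that continuity suffices for projective splitting when the forward steps are taken in finite-dimensional spaces. Line searches for the forward-reflected-backward method, which we do not treat, appear in \cite{MT,MR}. To our knowledge it has not been decided whether, in infinite dimension, these algorithms need more than continuity.

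Our aim is to settle this for \eqref{plain}, \eqref{halpern} and \eqref{hybrid}. Algorithm \eqref{plain} and the hyperplane projection methods can fail even when $C=H=\ell^2$, $f=0$ and $B$ is $C^\infty$; here $B$ depends on the parameters of the method (Theorem \ref{main}). When $C$ is a proper closed subspace, one continuous mapping defeats every way of choosing steps subject to \eqref{test} (Theorem \ref{robust}), and \eqref{halpern} can fail too (Theorem \ref{hal}). Every failure of \eqref{plain} arises as in our example, by following an undamped trajectory of the evolution equation (Theorem \ref{flow}). In contrast, \eqref{hybrid} converges strongly for every solvable problem \eqref{gep} with $f$ satisfying (A1)--(A4) and $B$ continuous and monotone (Theorem \ref{cq}).

\subsection*{\normalsize PRELIMINARIES}
We identify a set-valued operator with its graph and denote weak convergence by $\rightharpoonup$. A real-valued lower semicontinuous convex function on $C$ has a continuous affine minorant, so it is bounded below on bounded sets. We shall use the following known results.

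\begin{lem}[\cite{BO,AKT}]\label{bif}
Let $f$ satisfy \textup{(A1)--(A4)}. Put $A_fu=\{v\in H:\ f(u,z)\ge\ip{v}{z-u}\ \forall z\in C\}$ for $u\in C$, and $A_fu=\emptyset$ otherwise. Then $A_f$ is maximal monotone.
\end{lem}

\begin{lem}[{\cite[Th\'eor\`eme 3.1]{Bre}, \cite[Chapter 23]{BC}}]\label{semi}
Let $M$ be maximal monotone on $H$ with $F=M^{-1}(0)\neq\emptyset$.
\begin{itemize}
\item[(1)] For $(z,b)\in M$ there is a unique Lipschitz function $u(t)=S(t)z$, $t\ge0$, with $u(0)=z$ and $-u'(t)\in Mu(t)$ almost everywhere. Moreover $\|u'(t)\|\le\|b\|$ almost everywhere, and for every $t\ge0$ the set $Mu(t)$ contains an element of norm at most $\|b\|$.
\item[(2)] For $x\in H$, the path $r\mapsto(I+rM)^{-1}x$ is norm continuous on $(0,\infty)$. It tends to $P_{\overline{D(M)}}\,x$ as $r\to0$ and to $P_Fx$ as $r\to\infty$.
\end{itemize}
\end{lem}

\begin{lem}[{Opial; see \cite[Chapter 5]{BC}}]\label{opial}
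Let $\emptyset\neq F\subset H$. If $\{\|x_n-p\|\}$ is nonincreasing for every $p\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.
\end{lem}

Our general hypothesis is the following.
\begin{itemize}
\item[(H)] $A$ is maximal monotone with $\overline{D(A)}=C$, the mapping $B:C\to H$ is continuous and monotone, $M=A+B$ is maximal monotone, and $F=M^{-1}(0)\ne\emptyset$.
\end{itemize}

\begin{re}\label{gepH}
Let $f$ satisfy (A1)--(A4), let $B$ be continuous and monotone, and let \eqref{gep} be solvable. Then (H) holds with $A=A_f$, and $F$ is the solution set of \eqref{gep}. Indeed,
\[
\Theta(u,z)=f(u,z)+\ip{Bu}{z-u}
\]
satisfies (A1)--(A4), and $A_f+B=A_\Theta$. Also, for $x\in C$ the points $z_r=(I+rA_f)^{-1}x$ stay bounded as $r\to0$, and $\|x-z_r\|^2\le rf(z_r,x)\le-rf(x,z_r)$. Hence $z_r\to x$, and $\overline{D(A_f)}=C$.
\end{re}

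\subsection*{\normalsize RESULTS}
We first check that the algorithms are well defined. Assume (H). For a step \eqref{step} put
\[
v_n=\frac{x_n-w_n}{\la_n}=\frac{x_n-y_n}{\la_n}-Bx_n+By_n\in My_n,\qquad d_n=\|x_n-y_n\|.
\]
Note that $d_n=0$ if and only if $x_n\in F$. The test \eqref{test} says that $\|w_n-y_n\|\le\theta d_n$. It gives
\begin{equation}\label{size}
(1-\theta)d_n\le\|x_n-w_n\|=\la_n\|v_n\|\le2d_n
\end{equation}
and, for every $z\in H$,
\begin{equation}\label{basic}
\begin{aligned}
\|w_n-z\|^2-\|x_n-z\|^2&=2\la_n\ip{v_n}{z-y_n}+\|w_n-y_n\|^2-d_n^2\\
&\le2\la_n\ip{v_n}{z-y_n}-(1-\theta^2)d_n^2.
\end{aligned}
\end{equation}

\begin{lem}\label{search}
Assume \textup{(H)}. The line search terminates at every point of $C$. If a sequence $\{x_n\}\subset C$ converges in norm to $\bar x$ and $d_n\to0$, then $\bar x\in F$.
\end{lem}

\begin{proof}
At a point of $F$ the first trial step is accepted. Let $\bar x\in C\setminus F$. We claim that \eqref{test} holds for all points of $C$ near $\bar x$ and all sufficiently small steps. Otherwise it fails for some $x_n\to\bar x$ and $\la_n\to0$. Since $J_{\la_n}$ is nonexpansive and $J_{\la_n}\bar x\to\bar x$, we have $y_n\to\bar x$, and so $Bx_n-By_n\to0$. Failure of the test then gives $d_n/\la_n\to0$, hence $v_n\to0$. The graph of $M$ is closed, so $\bar x\in F$, a contradiction.

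The claim proves termination. If $x_n\to\bar x\notin F$ and $d_n\to0$, it also shows that the accepted steps are bounded away from zero. Then $v_n\to0$ by \eqref{size}, and we reach the same contradiction.
\end{proof}

\noindent\textbf{Failure of backtracking for equations.}
Let $C=H$ and $A=0$, so that the problem is $Bx=0$. We consider the processes
\begin{equation}\label{eg}
y_n=x_n-\la_nBx_n,\qquad x_{n+1}=x_n-\mu_nBy_n,
\end{equation}
where $\la_n$ is the largest member of $\Lambda$ that passes a fixed one of the tests
\begin{itemize}
\item[(T1)] $\|By_n-Bx_n\|\le\theta\|Bx_n\|$,
\item[(T2)] $\ip{By_n}{Bx_n}\ge\theta\|Bx_n\|^2$,
\item[(T3)] $\ip{By_n}{Bx_n}\ge\Delta\la_n\|Bx_n\|^2$, where $\Delta>0$,
\end{itemize}
and $\mu_n$ is given by a fixed one of the rules
\begin{itemize}
\item[(U1)] $\mu_n=\la_n$,
\item[(U2)] $\mu_n=\ga\ip{By_n}{x_n-y_n}/\|By_n\|^2$, where $\ga\in(0,2)$.
\end{itemize}
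The pair (T1), (U1) is algorithm \eqref{plain}, which here is the extragradient method with backtracking. The pair (T2), (U2) with $\ga=1$ is the unconstrained form of the methods of \cite{IS,SS99}. The pair (T3), (U2) is the method of \cite{JE} for a single operator, with constant parameters.

\begin{theo}\label{main}
Fix $\sigma$, $\beta$, one of \textup{(T1)--(T3)} and one of \textup{(U1)--(U2)}, with their parameters. There are a monotone $C^\infty$ mapping $B:\ell^2\to\ell^2$ with $B^{-1}(0)=\{0\}$ and a point $x_0$ such that the sequence \eqref{eg} is well defined and bounded, $\|Bx_n\|\ge\frac12$ for all $n$, and the weak cluster points of $\{x_n\}$ form a circle of positive radius centred at $0$.

The mapping has the form $B=K+\nabla g$, with $K$ a bounded skew linear operator and $g$ convex. For the test \textup{(T1)}, $\nabla g$ can be taken bounded on $\ell^2$.
\end{theo}

Square-summable steps do not damp a rotation, as is familiar from the proximal point algorithm \cite{BL}. The difficulty is to make the line search choose such steps, since by the proof of Lemma \ref{search} it will not do so near any fixed nonsolution. We couple a plane rotation with a second component that tends weakly, but not strongly, to zero. Along that component we build a convex barrier which vanishes at every accepted point and is steep at every trial point that goes further.

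The following model serves for all three counterexamples. Let $H_1$ be the space of complex functions in $L^2([-1,1],(1-|\om|)\,d\om)$, regarded as a real Hilbert space, and let $H_0=\Cx\oplus H_1$. Both are isometric to $\ell^2$. Define
\[
(K\xi)(\om)=i\om\,\xi(\om)\quad\text{on }H_1,\qquad K(a,\xi)=(ia,K\xi)\quad\text{on }H_0.
\]
Then $K$ is skew and injective, and $\|K\|\le1$. The isometry $U(t)=e^{-tK}$ acts on $H_1$ as multiplication by $e^{-it\om}$. By the Riemann--Lebesgue lemma, $U(t)\xi\rightharpoonup0$ as $t\to\infty$ for every $\xi\in H_1$. The constant function $\one$ satisfies
\begin{equation}\label{rho}
\|\one\|=1,\qquad\|K\one\|^2=\frac16,\qquad\rho(t):=\ip{U(t)\one}{\one}=\frac{2(1-\cos t)}{t^2}\ge0,\qquad\sup_{|t|\ge1}\rho(t)<1.
\end{equation}

\begin{lem}\label{orbit}
Fix $\sigma$, $\beta$ and one of \textup{(U1)--(U2)}. There is a nonincreasing sequence $\{\la_n\}\subset\Lambda$, with $\la_0$ as small as we please, such that the sequences generated by \eqref{eg} with these steps, $B=K$ and $x_0=(1,\one)\in H_0$ have the following properties.
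\begin{itemize}
\item[(1)] $\|x_n\|\le2$ and $\|Kx_n\|\ge\frac12$ for all $n$, and the weak cluster points of $\{x_n\}$ form a circle of positive radius centred at $0$.
\item[(2)] There are $a_n\in H_0$, $b_n\ge\frac12$ and $\delta_n>0$, with $\|a_n\|\le2$ and $a_n\rightharpoonup0$, such that $\ell_n(x)=\ip{a_n}{x}-b_n$ satisfies
\[
\ell_n(x_m)\le-\delta_n,\quad\ell_n(y_m)\le-\delta_n\quad\forall\,m\ge0,\qquad\qquad
\ell_n(x_n-sKx_n)\ge\delta_n\quad\forall\,s\ge\la_n/\beta.
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $\ga=1$ in case (U1), and let $c=1-\ga/2\in(0,1)$. Let $j_0$ be large. For $j=j_0,j_0+1,\dots$ in turn, let $\la_n=\sigma\beta^j$ on a block of $\lceil4/(\ga\sigma\beta^j)\rceil$ consecutive indices. Below, the constants in $O(\cdot)$ depend only on $\beta$ and $\ga$, and $\la_0\le1$ is taken small in terms of them. We have $\sum_n\la_n^2=O(\la_0)$.

Since $K$ is skew, $\ip{Ky_n}{Kx_n}=\|Kx_n\|^2$ and $\|Ky_n\|^2=\|Kx_n\|^2+\la_n^2\|K^2x_n\|^2$. Thus, under either rule,
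\[
\frac{\ga\la_n}{1+\la_n^2}\le\mu_n\le\ga\la_n.
\]
Put $t_n=\sum_{k<n}\mu_k$. Each block adds at least $2$ to this sum, so $t_n\to\infty$. We have $x_n=(\xi_n(1),\xi_n)$, where $\xi_n$ is the polynomial $\prod_{k<n}(1-i\mu_k\om-\mu_k\la_k\om^2)$. In particular $x_n\neq0$, so (U2) is meaningful at every step. Uniformly for $|\om|\le1$,
\begin{equation}\label{log}
\log(1-i\mu_k\om-\mu_k\la_k\om^2)=-i\mu_k\om-c\mu_k\la_k\om^2+O(\la_k^3).
\end{equation}
Hence $\xi_n=e^{-it_n\om}\chi_n$, where $\chi_n=1+O(\la_0)$ and $\chi_n$ converges uniformly on $[-1,1]$ to a function $\chi$. It follows that $\xi_n\rightharpoonup0$. Since $t_n\to\infty$ and $\mu_n\to0$, the weak cluster points of $\{x_n\}$ are the points $(a,0)$ with $|a|=|\chi(1)|$. This proves (1). We may also assume that $\|\xi_n\|^2\ge\frac34$ and $\|K\xi_n\|\ge\frac13$.

For (2), write $\zeta_{m,s}=(1-is\om)\xi_m$, which is the second component of $x_m-sKx_m$. Fix $n$ and put
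\[
\nu=\la_n/\beta,\qquad\tau=(1+c)\nu,\qquad a_n=\zeta_{n,\tau}\in H_1\subset H_0.
\]
Then $\|a_n\|\le2$ and $a_n\rightharpoonup0$, and
\begin{equation}\label{ray}
\ip{a_n}{\zeta_{n,s}}=\|\xi_n\|^2+\tau s\|K\xi_n\|^2.
\end{equation}
This increases with $s$ and exceeds $\frac34$ at $s=\nu$. So suitable $b_n$ and $\delta_n$ exist once we prove
\begin{equation}\label{sep}
\sup\big\{\ip{a_n}{\zeta_{m,s}}:\ m\ge0,\ 0\le s\le\la_m\big\}<\|\xi_n\|^2+\tau\nu\|K\xi_n\|^2.
\end{equation}
Let $0\le s\le\la_m$ and $u=t_m-t_n$. We distinguish three ranges of $u$.

\emph{First range: $|u|\ge1$.} By \eqref{rho}, $\ip{a_n}{\zeta_{m,s}}=\rho(u)+O(\la_0)\le\|\xi_n\|^2$.

If $|u|\le1$, then $m$ and $n$ lie in the same block or in adjacent blocks. Hence $\beta\la_n\le\la_k\le\nu$ for all $k$ between $m$ and $n$ inclusive, and \eqref{log} gives
\begin{equation}\label{ratio}
\zeta_{m,s}=\xi_n\exp\Big(-i(u+s)\om+\big(r+\tfrac12s^2\big)\om^2+O\big(\la_n^2(|u|+\la_n)\big)\Big).
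\end{equation}
Here $r=-c\sum_{k=n}^{m-1}\mu_k\la_k$ if $m\ge n$, and $r=c\sum_{k=m}^{n-1}\mu_k\la_k$ if $m<n$. In both cases $|r|\le c\nu|u|$.

\emph{Second range: $L\la_n\le|u|\le1$, where $L\ge1$ is to be chosen.} By \eqref{ray} and \eqref{ratio}, both $\|a_n\|^2$ and $\|\zeta_{m,s}\|^2$ are at most $\|\xi_n\|^2+O(\la_n|u|)$. Since $|1-e^{-iu\om}|\ge|u\om|/2$, we also have
\[
\|a_n-\zeta_{m,s}\|\ge\|\xi_n-U(u)\xi_n\|-O(\la_n)\ge|u|/6-O(\la_n).
\]
Therefore
\[
2\ip{a_n}{\zeta_{m,s}}=\|a_n\|^2+\|\zeta_{m,s}\|^2-\|a_n-\zeta_{m,s}\|^2\le2\|\xi_n\|^2-u^2/36+O(\la_n|u|),
\]
with a constant independent of $L$. Fix $L$, depending only on $\beta$ and $\ga$, so large that the right side is at most $2\|\xi_n\|^2$. We may assume that $L\la_0\le1$.

\emph{Third range: $|u|\le L\la_n$.} Expanding the exponential in \eqref{ratio} to second order, we obtain
\begin{equation}\label{near}
\ip{a_n}{\zeta_{m,s}}=\|\xi_n\|^2+V\|K\xi_n\|^2+O(\la_n^3),\qquad V=\tau(u+s)+r-us-\tfrac12u^2.
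\end{equation}
If $m<n$, then $u\le-\ga\la_n/2$ and $s\le\nu$. By the choice of $\tau$,
\[
V\le\tau\nu+(-\tau+c\nu+\nu)|u|-\tfrac12u^2=\tau\nu-\tfrac12u^2\le\tau\nu-\tfrac18\ga^2\la_n^2.
\]
If $m\ge n$, then $u\ge0$ and $s\le\la_k$ for $n\le k\le m$, so $r\le-csu$. Thus
\[
V\le\tau s+(1+c)(\nu-s)u-\tfrac12u^2\le\tau s+\tfrac12(1+c)^2(\nu-s)^2,
\]
and, since $s\le\beta\nu$,
\[
\tau\nu-V\ge(1+c)(\nu-s)\Big(\nu-\frac{1+c}2(\nu-s)\Big)\ge\frac{(1-\beta)(1-c)}{2}\,\nu^2.
\]
In both cases $V\le\tau\nu-\kappa\la_n^2$, where $\kappa>0$ depends only on $\beta$ and $\ga$. For small $\la_0$ the error in \eqref{near} is at most $\frac12\kappa\la_n^2\|K\xi_n\|^2$. This proves \eqref{sep}.
\end{proof}

The barrier is made of smoothed maxima, a standard tool in convex approximation. The weak convergence of $\{a_n\}$ makes the construction locally finite.

\begin{lem}\label{barrier}
Let $\ell_n(x)=\ip{a_n}{x}-b_n$ on a Hilbert space, where $\|a_n\|\le2$, $a_n\rightharpoonup0$ and $b_n\ge\frac12$. Let $\delta_n>0$ and $N_n\ge1$. There is a convex $C^\infty$ function $g\ge0$ with $g(0)=0$ such that
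\begin{itemize}
\item[(1)] $g(x)=0$ if $\ell_n(x)\le-\delta_n$ for all $n$;
\item[(2)] $g\ge N_n\ell_n$ for all $n$;
\item[(3)] if $N_n\equiv N$, then $\|\nabla g\|\le2N$ everywhere, and $\ip{\nabla g(x)}{x}\ge N/4$ whenever $\ell_n(x)\ge\delta_n$ for some $n$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $\eps_n>0$ with $\eps_0\le\frac14$, $\eps_{n+1}\le\eps_n/2$ and $2\eps_n<\delta_n$. Let $\psi_n$ be the convolution of $t\mapsto\max\{t,0\}$ with an even smooth probability density supported in $[-\eps_n,\eps_n]$. Then $\psi_n$ is convex, $0\le\psi_n'\le1$, and $\psi_n(t)\ge\max\{t,0\}$ with equality for $|t|\ge\eps_n$. For $n\le m$ define, by downward induction on $n$,
\[
g_{m,m}=0,\qquad g_{n,m}=g_{n+1,m}+\psi_n(N_n\ell_n-g_{n+1,m}).
\]
The function $(s,t)\mapsto s+\psi_n(t-s)$ is convex, nondecreasing in each variable, and at least $\max\{s,t\}$. So each $g_{n,m}$ is smooth, convex and nonnegative.

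Given $x$, there is $n_0$ such that $\ell_k\le-\frac14$ on the ball of radius $\frac1{16}$ about $x$ for all $k\ge n_0$. On this ball $g_{k,m}=0$ for $m\ge k\ge n_0$. Hence $g_{n,m}$ is locally independent of $m$ for large $m$. The limits $g_n=\lim_mg_{n,m}$ are therefore smooth and convex, and
\[
g_n=g_{n+1}+\psi_n(N_n\ell_n-g_{n+1})\ge\max\{g_{n+1},N_n\ell_n\}.
\]
Put $g=g_0$. Then (2) holds. Also $g(x)=0$ whenever $\ell_n(x)\le-\eps_n$ for all $n$, which gives (1) and $g(0)=0$.

For (3), fix $x$ and put $\vartheta_k=\psi_k'(N\ell_k(x)-g_{k+1}(x))\in[0,1]$. Only finitely many of these are nonzero, and
\[
\nabla g(x)=N\sum_kc_ka_k,\qquad c_k=\vartheta_k\prod_{j<k}(1-\vartheta_j),\qquad\sum_kc_k=1-\prod_k(1-\vartheta_k)\le1.
\]
Thus $\|\nabla g(x)\|\le2N$. If $c_k>0$, then $N\ell_k(x)>-\eps_k$, so $\ip{a_k}{x}\ge\frac14$. Now suppose $\ell_n(x)\ge\delta_n$. If no $\vartheta_k$ were equal to $1$, then $N\ell_k(x)-g_{k+1}(x)<\eps_k$, and so $g_k(x)\le g_{k+1}(x)+\eps_k$, for all $k$. As $g_k(x)=0$ for large $k$, this would give $\delta_n\le g_n(x)\le2\eps_n$, which is false. Hence $\sum_kc_k=1$ and $\ip{\nabla g(x)}{x}\ge N/4$.
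\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Identify $\ell^2$ with $H_0$. Take the sequences of Lemma \ref{orbit}, with $\la_0\le\theta$ in case (T1) and $\Delta\la_0\le1$ in case (T3). Let $g$ be given by Lemma \ref{barrier}, with $N_n$ chosen below, and put $B=K+\nabla g$. This mapping is monotone and $C^\infty$. Since $g\ge0$, its gradient vanishes wherever $g$ does. So $B=K$ at $0$ and at every $x_n$ and $y_n$.

If $Bx=0$, then $g(x)\le g(0)+\ip{\nabla g(x)}{x}=\ip{Bx}{x}=0$. Thus $Kx=Bx=0$, and $x=0$. Hence $B^{-1}(0)=\{0\}$.

The step $\la_n$ passes the test at $x_n$, because
\[
\|By_n-Bx_n\|=\la_n\|K^2x_n\|\le\la_n\|Bx_n\|,\qquad\ip{By_n}{Bx_n}=\|Bx_n\|^2.
\]
We show that every larger $s\in\Lambda$ is rejected. Put $z=x_n-sKx_n$. Then $\la_n/\beta\le s\le\sigma$, so $\ell_n(z)\ge\delta_n$ and $\|z\|\le2(1+\sigma)$.

For (T1), take $N_n\equiv N$. By Lemma \ref{barrier}(3),
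\[
\|Bz-Bx_n\|\ge\|\nabla g(z)\|-2\sigma\ge\frac{N}{8(1+\sigma)}-2\sigma>2\ge\|Bx_n\|
\]
if $N$ is large. For (T2) and (T3), take $N_n>4\sigma/\delta_n$. Convexity and Lemma \ref{barrier}(2) give $\ip{\nabla g(z)}{z-x_n}\ge g(z)-g(x_n)\ge N_n\delta_n$. Hence
\[
\ip{Bz}{Bx_n}=\|Kx_n\|^2-\frac1s\ip{\nabla g(z)}{z-x_n}\le4-\frac{N_n\delta_n}{\sigma}<0.
\]
In each case $s$ is rejected. By induction, the process \eqref{eg} for $B$ produces exactly the sequence of Lemma \ref{orbit}, and part (1) of that lemma completes the proof.
\end{proof}

The failure already occurs for smooth saddle point problems.

\begin{cor}\label{saddle}
For each process in Theorem \ref{main} there is a convex-concave $C^\infty$ function $\mathcal L$ on $\ell^2\times\ell^2$ with a unique saddle point and the following property. When the process is applied to $(\nabla_u\mathcal L,-\nabla_v\mathcal L)$ from a suitable starting point, the saddle point is not a weak cluster point of the iterates.
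\end{cor}

\begin{proof}
Put $\mathcal L(u,v)=g(u)+\ip{u}{Kv}-g(v)$. The associated mapping is $(u,v)\mapsto(\nabla g(u)+Kv,\nabla g(v)+Ku)$. Pairing it with $(u,v)$ shows, as above, that its only zero is the origin. It sends $(x,x)$ to $(Bx,Bx)$, so the iterates from $(x_0,x_0)$ are $(x_n,x_n)$.
\end{proof}

\noindent\textbf{Variational inequalities and Halpern's modification.}
The mapping of Theorem \ref{main} is adapted to the parameters and to the starting point. If $B$ is defined only on $C$, as in \eqref{gep}, this dependence can be removed. Let $C$ be $H_0$ or $H_1$, viewed as a subspace of a larger Hilbert space, and let $B=K+\Phi$ with $\Phi:C\to C^\perp$ continuous. Then $B$ is continuous and monotone on $C$, and $0$ is the only solution of its variational inequality. In \eqref{step} we have
\begin{equation}\label{sub}
y_n=x_n-\la_nKx_n,\qquad P_Cw_n=E(\la_n)x_n,\qquad E(\la)=I-\la K+\la^2K^2.
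\end{equation}
Korpelevich's update $P_C(x_n-\la_nBy_n)$ is the same point. The test \eqref{test} reads $\|Bx_n-By_n\|\le\theta\|Kx_n\|$. For real $s$ with $|s|\le1$ we have $|1-is-s^2|\le1$ and $|1-is-s^2-e^{-is}|\le2s^2$. Therefore
\begin{equation}\label{E}
\|E(\la)\|\le1,\qquad\|E(\la)-U(\la)\|\le2\la^2\qquad(0\le\la\le1).
\end{equation}

\begin{theo}\label{robust}
There are a closed subspace $C$ of $\ell^2$, a continuous monotone $B:C\to\ell^2$ with $\|Bx\|\le2\|x\|$, and a ball $W$ of $C$ with the following property. The variational inequality has the unique solution $0$. If $x_0\in W$, $\theta\in(0,1)$ and the $\la_n$ are any positive numbers satisfying \eqref{test}, then $0$ is not a weak cluster point of the sequence given by \eqref{step} and \eqref{plain}.
\end{theo}

\begin{proof}
Take $C=H_0\subset H_0\oplus\ell^2$ and $x^\circ=(1,\one)$. For integers $k\ge0$ put
\[
Z_k=\{x\in C:\ \|x-U(t)x^\circ\|\le\tfrac12\text{ for some }t\in[k,k+1]\}.
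\]
Since $U(t)\one\rightharpoonup0$, we have $\liminf_{t\to\infty}\|x-U(t)x^\circ\|\ge1$ for every $x\in C$. Thus $\{Z_k\}$ is locally finite. We can therefore cover $C$ by open balls such that each ball meeting $Z_k$ has diameter at most $e^{-k-1}/100$. Let $\pi=(\pi_j)_{j\ge1}$ be a locally finite continuous partition of unity subordinate to this cover. It defines a continuous map $\pi:C\to\ell^2\setminus\{0\}$. Put $\Phi(x)=\|x\|\pi(x)/\|\pi(x)\|$ and $B=K+\Phi$. Let $W$ be the ball of radius $\frac14$ about $x^\circ$.

Put $t_n=\sum_{k<n}\la_k$. We show by induction that $\|x_n-U(t_n)x^\circ\|\le\frac12$. Suppose this holds for the indices $k\le n$. For such $k$ the first coordinate of $x_k$ has modulus at least $\frac12$, so $\|Kx_k\|\ge\frac12$. By \eqref{test},
\[
\|\Phi x_k-\Phi y_k\|<\|x_k\|=\|\Phi x_k\|.
\]
Hence $\Phi x_k$ and $\Phi y_k$ are not orthogonal, and $x_k,y_k$ lie in a common ball of the cover. It follows that $\la_k\|Kx_k\|\le e^{-t_k}/100$, so $\la_k\le e^{-t_k}/50$. Thus
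\[
\sum_{k\le n}\la_k^2\le\frac1{50}\sum_{k\le n}\la_ke^{-t_k}\le\frac3{50}\int_0^\infty e^{-t}\,dt=\frac3{50}.
\]
By \eqref{sub} and \eqref{E}, $\|x_{n+1}-U(t_{n+1})x^\circ\|\le\frac14+2\sqrt2\cdot\frac3{50}<\frac12$. This completes the induction. The first coordinate of $x_n$ thus has modulus at least $\frac12$ for all $n$.
\end{proof}

\begin{theo}\label{hal}
Fix $\sigma,\beta,\theta$ and any sequence $\{\al_n\}$ as in \eqref{halpern}. There are a closed linear hyperplane $C$ of $\ell^2$, a continuous monotone $B:C\to\ell^2$ with $\|Bx\|\le\|x\|+2$, and $x_0\in C$, such that the variational inequality has the unique solution $0$ and the sequence \eqref{halpern} does not converge weakly to $0$.
\end{theo}

\begin{proof}
Take $C=H_1\subset H_1\oplus\R$ and $x_0=\one$. We choose the steps first and then build $B$.

Put $n_0=0$, and let $n_{k+1}$ be the least integer with $\prod_{n_k\le n<n_{k+1}}(1-\al_n)\le\frac12$. These products tend to $\frac12$, and the lengths $L_k$ of the blocks $I_k=[n_k,n_{k+1})$ tend to infinity. For $n\in I_k$, let $\la_n$ be the largest member of $\Lambda$ not exceeding $\min\{\theta,L_k^{-2}\}$ if $k$ is even, and $\min\{\theta,L_k^{-2/3}\}$ if $k$ is odd. Then $\sum_{I_k}\la_n^2\to0$. The sum $\sum_{I_k}\la_n$ tends to $0$ along even $k$ and to infinity along odd $k$. Put $t_n=\sum_{j<n}\la_j$ and $\tilde x_0=\one$, and define
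\[
x_{n+1}=\al_n\one+(1-\al_n)E(\la_n)x_n,\qquad\tilde x_{n+1}=\al_n\one+(1-\al_n)U(\la_n)\tilde x_n.
\]
Both sequences lie in the unit ball. By \eqref{E}, $e_n=\|x_n-\tilde x_n\|$ satisfies $e_{n+1}\le(1-\al_n)e_n+2\la_n^2$. Hence $e_{n_{k+1}}\le\frac12e_{n_k}+o(1)$ and $\max_{I_k}e_n\le e_{n_k}+o(1)$, so $e_n\to0$.

With $\al_{-1}=1$ we have
\[
\tilde x_n=\sum_{j=0}^nc_{n,j}\,U(t_n-t_j)\one,\qquad c_{n,j}=\al_{j-1}\prod_{l=j}^{n-1}(1-\al_l)\ge0.
\]
Let $k$ be even and $n_{k+1}\le n\le n_{k+4}$. As $k\to\infty$,
\[
\sum_{j=n_k+1}^{n_{k+1}}c_{n,j}=\Big(1-\prod_{l\in I_k}(1-\al_l)\Big)\prod_{l=n_{k+1}}^{n-1}(1-\al_l)\ge\frac1{16}-o(1),
\]
and $t_j-t_{n_{k+1}}\to0$ uniformly for the indices $j$ in this sum. Since $\rho\ge0$ and $\rho(0)=1$, we get
\begin{equation}\label{mass}
\ip{x_n}{U(t_n-t_{n_{k+1}})\one}=\sum_{j=0}^nc_{n,j}\,\rho(t_j-t_{n_{k+1}})+o(1)\ge\frac1{16}-o(1).
\end{equation}
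Taking $n=n_{k+1}$ shows that $\{x_n\}$ does not converge weakly to $0$. Moreover, every large $n$ lies in $[n_{k+2},n_{k+4}]$ for some even $k$. For this choice $t_n-t_{n_{k+1}}\to\infty$, so the unit vectors in \eqref{mass} tend weakly to $0$. Hence $\{x_n\}$ has no norm convergent subsequence.

Now put
\[
X=\{x_n,\ x_n-\la_nKx_n:\ n\ge0\},\qquad Y=\{x_n-sKx_n:\ n\ge0,\ s\in\Lambda,\ s>\la_n\}.
\]
These sets are disjoint. Indeed, $x_n$ is a polynomial in $\om$ of degree exactly $2n$, and the polynomials $x_n-sKx_n$, $s>0$, are distinct and of degree $2n+1$. They are also closed. Each $n$ contributes finitely many points, so an accumulation point $z$ would be a limit of points $(I-s_jK)x_{m_j}$ with $m_j\to\infty$ and $s_j\to s\in[0,\sigma]$. Then $x_{m_j}\to(I-sK)^{-1}z$, which is impossible.

Choose a continuous $\Phi:C\to[0,2]$ equal to $0$ on $X$ and to $2$ on $Y$, and put $Bx=(Kx,\Phi(x))$. At $x_n$ the step $\la_n\le\theta$ passes \eqref{test}. Each larger step in $\Lambda$ fails, because $2>\theta\|Kx_n\|$. By \eqref{sub}, the process \eqref{halpern} generates $\{x_n\}$.
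\end{proof}

\noindent\textbf{What Tseng's algorithm does achieve.}
In the proof of Theorem \ref{main} the steps are square-summable but not summable, and the iterates follow the flow. We show that \eqref{plain} cannot fail in any other way. In particular, it cannot stall with summable steps. The comparison of iterates with trajectories goes back to Kobayashi \cite{Kob}; see \cite{PS} for exact proximal steps. Here the steps carry relative errors, as in \cite{HPE}, and the residuals $\|v_n\|$ are not known to be decreasing or bounded. We deal with this by starting the comparison at an index where the residual is nearly minimal.

\begin{theo}\label{flow}
Assume \textup{(H)}. Let $\{x_n\}$ be given by \eqref{plain}, put $t_n=\sum_{k<n}\la_k$, and let $S$ be as in Lemma \ref{semi}. Then at least one of the following holds.
\begin{itemize}
\item[(a)] $\{x_n\}$ converges weakly to a point of $F$.
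\item[(b)] $\sum_n\la_n=\infty$, $\sum_n\la_n^2<\infty$, and for each $\eps>0$ there is $m$ such that
\[
\|x_n-S(t_n-t_m)y_m\|\le\eps\qquad\forall\,n\ge m.
\]
\end{itemize}
Whenever $\sum_n\la_n=\infty$, the averages $t_n^{-1}\sum_{k<n}\la_kx_k$ converge weakly to a point of $F$.
\end{theo}

\begin{proof}
By \eqref{basic} and monotonicity, every $(z,b)\in M$ satisfies
\begin{equation}\label{fejer}
\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\la_n\ip{b}{z-y_n}-(1-\theta^2)d_n^2.
\end{equation}
So $\{\|x_n-p\|\}$ is nonincreasing for $p\in F$, and $\sum_nd_n^2<\infty$. Put $\eps_m=3(\sum_{k\ge m}d_k^2)^{1/2}$. We claim that, for $m\le n$,
\begin{equation}\label{track}
\|v_m\|\le2\|v_k\|\ \text{ for all }m\le k<n\quad\Longrightarrow\quad\|x_n-S(t_n-t_m)y_m\|\le\eps_m.
\end{equation}
Let $m\le k<n$. For $0\le s\le\la_k$ put $X(s)=x_k-sv_k$ and $u(s)=S(t_k-t_m+s)y_m$. The point $X(s)$ runs from $x_k$ to $w_k$, so $\|X(s)-y_k\|\le d_k$. Almost everywhere we have $\|u'\|\le\|v_m\|$ and, by monotonicity, $\ip{v_k+u'}{y_k-u}\ge0$. Therefore
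\[
\frac{d}{ds}\|X-u\|^2=-2\ip{v_k+u'}{X-u}\le-2\ip{v_k+u'}{X-y_k}\le\frac{d}{ds}\|X-y_k\|^2+2\|v_m\|d_k.
\]
We integrate, use $\|w_k-y_k\|\le\|x_k-y_k\|$, and project onto $C$, which contains $u(\la_k)$. By the assumption in \eqref{track} and by \eqref{size},
\[
\|x_{k+1}-u(\la_k)\|^2\le\|x_k-u(0)\|^2+2\la_k\|v_m\|d_k\le\|x_k-u(0)\|^2+8d_k^2.
\]
Summing over $k$ and using $\|x_m-y_m\|=d_m$ proves \eqref{track}.

\emph{Case 1: $\liminf_n\|v_n\|=0$.} Let $\eps>0$. For large $n$, let $m=m(n)$ be the last index not exceeding $n$ with $\|v_m\|\le\eps$. Then $m(n)\to\infty$ and \eqref{track} applies. So $u_n=S(t_n-t_m)y_m$ satisfies $x_n-u_n\to0$. By Lemma \ref{semi}, $Mu_n$ contains an element of norm at most $\eps$. Hence $\ip{b}{z-u_n}\ge-\eps\|z-u_n\|$ for every $(z,b)\in M$. Each weak cluster point $\bar x$ of $\{x_n\}$ thus satisfies
\[
\ip{b}{z-\bar x}\ge-\eps\sup_n\|z-x_n\|.
\]
Letting $\eps\to0$ and using maximality gives $\bar x\in F$. By Lemma \ref{opial}, (a) holds.

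\emph{Case 2: $\liminf_n\|v_n\|\in(0,\infty]$.} Then $\sum_n\la_n^2<\infty$ by \eqref{size}. For each large $N$ we can choose $m\ge N$ with $\|v_m\|\le2\inf_{k\ge N}\|v_k\|$. For these $m$ the conclusion of \eqref{track} holds for all $n\ge m$. If $t_n\to\infty$, this is (b). If $\{t_n\}$ converges, then $S(t_n-t_m)y_m$ converges in norm as $n\to\infty$. Since $\eps_m\to0$, the sequence $\{x_n\}$ is then Cauchy. Its limit lies in $F$ by Lemma \ref{search}, so (a) holds.

Finally, let $t_n\to\infty$. Summing \eqref{fejer} gives $\sum_{k<n}\la_k\ip{b}{y_k-z}\le\frac12\|x_0-z\|^2$. As $d_k\to0$, each weak cluster point $\bar x$ of the averages satisfies $\ip{b}{z-\bar x}\ge0$ for all $(z,b)\in M$, and so lies in $F$. If $p,q$ are two such points, then $\|x_n-p\|^2-\|x_n-q\|^2$ converges. Hence $\ip{x_n}{p-q}$ converges, and so do its weighted averages. Thus $\ip{p}{p-q}=\ip{q}{p-q}$, that is, $p=q$.
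\end{proof}

\begin{cor}\label{conv}
Assume \textup{(H)} and let $\{x_n\}$ be given by \eqref{plain}.
\begin{itemize}
\item[(1)] If $S(t)z$ converges weakly to a point of $F$ for every $z\in D(M)$, then so does $\{x_n\}$. This applies when $M$ is the subdifferential of a proper lower semicontinuous convex function.
\item[(2)] If $M$ is strongly monotone, then $\{x_n\}$ converges strongly to its zero.
\end{itemize}
\end{cor}

\begin{proof}
(1) In alternative (b), every weak cluster point of $\{x_n\}$ is within $\eps$ of $F$, for every $\eps>0$. As $F$ is closed, Lemma \ref{opial} applies. For a subdifferential with a zero, weak convergence of the trajectories to zeros is Bruck's theorem \cite{Bru}.

(2) Let $F=\{p\}$ and let $\kappa>0$ be the constant of strong monotonicity. In Case 1 above, $\kappa\|y_n-p\|\le\|v_n\|$ shows that a subsequence of $\{x_n\}$ tends to $p$, and $\{\|x_n-p\|\}$ is nonincreasing. In Case 2, either $\{x_n\}$ is Cauchy with limit $p$, or (b) holds. In the latter event we use $\|S(t)y_m-p\|\le e^{-\kappa t}\|y_m-p\|$.
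\end{proof}

\noindent\textbf{The hybrid algorithm.}
The usual proof for \eqref{hybrid} shows that weak cluster points are solutions, and that is where uniform continuity is used. We argue instead that the sequence must have a norm cluster point. The last step adapts the classical argument that a Fej\'er monotone sequence converges strongly when its target set has an interior point \cite[Chapter 5]{BC}.

\begin{theo}\label{cq}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f$ satisfy \textup{(A1)--(A4)}, let $B:C\to H$ be continuous and monotone, and suppose that the solution set $F$ of \eqref{gep} is nonempty. Take $A=A_f$. Then, for every $x_0\in C$, the sequence \eqref{hybrid} is well defined and converges strongly to $P_Fx_0$.
\end{theo}

\begin{proof}
By Remark \ref{gepH}, (H) holds. After a translation we may assume that $x_0=0$. Put $p=P_F0$ and define the affine functions
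\[
G_n(z)=\ip{x_n}{x_n-z},\qquad h_n(z)=\|z-w_n\|^2-\|z-x_n\|^2.
\]
Thus $Q_n=\{G_n\le0\}$ and $C_n=\{h_n\le0\}$. By \eqref{basic}, $F\subset C_n$. We have $Q_0=H$, and the characterization of the projection gives $C\cap C_n\cap Q_n\subset Q_{n+1}$. So $F\subset Q_n$ for all $n$, and the sequence is well defined. Since $x_{n+1}$ and $p$ lie in $Q_n$,
\[
\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2-\|x_n\|^2,\qquad\|p-x_n\|^2\le\|p\|^2-\|x_n\|^2.
\]
Hence $\|x_n\|$ increases to some $R\le\|p\|$, and it suffices to prove that $R=\|p\|$. By \eqref{size} and $x_{n+1}\in C_n$, we also have $(1-\theta)d_n\le2\|x_{n+1}-x_n\|\to0$.

Suppose that $R<\|p\|$. Then no point of norm at most $R$ lies in $F$. Thus $d_n>0$ for all $n$ and, by Lemma \ref{search}, $\{x_n\}$ has no norm convergent subsequence. Also $h_0(0)=\|w_0\|^2>0$, so $R\ge\|x_n\|\ge\|x_1\|>0$ for $n\ge1$. We shall reach a contradiction by proving that $\{x_n\}$ is Cauchy.

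\emph{Step 1: multipliers.} We show that there are $s_n,\mu_n\ge0$ with
\begin{equation}\label{kkt}
G_{n+1}(z)\le s_nG_n(z)+\mu_nh_n(z)\quad\forall\,z\in C,\qquad\text{and that}\qquad G_{n+1}(p)<0.
\end{equation}
By \eqref{basic}, $h_n(p)<0$. For $n\ge1$ we have $G_n(p)<0$ by induction. For $n=0$ we omit the void constraint $G_0\le0$ and put $s_0=0$. Thus $p$ is a Slater point for the convex program that defines $x_{n+1}$. By the Lagrange multiplier theorem, there are $s_n,\mu_n\ge0$ such that $x_{n+1}$ minimizes $\frac12\|z\|^2+s_nG_n(z)+\mu_nh_n(z)$ over $C$, with $s_nG_n(x_{n+1})=\mu_nh_n(x_{n+1})=0$. The first order condition for this minimum is the first inequality in \eqref{kkt}. The multipliers are not both zero, since $0\in C$ and $x_{n+1}\ne0$. Hence $G_{n+1}(p)<0$.

\emph{Step 2: a point inside all late sets $C_n$ and outside all late sets $Q_n$.} By Lemma \ref{semi}(2), there is $r>0$ such that $\bar z=(I+rM)^{-1}0$ has norm $R$. Then $\bar z\in C$ and $-\bar z/r\in M\bar z$. As $\|x_n\|\to\|\bar z\|$ and $d_n\to0$, both $G_n(\bar z)$ and $\ip{\bar z}{\bar z-y_n}$ equal $\frac12\|x_n-\bar z\|^2+o(1)$. Since $\bar z$ is not a norm cluster point, there are $c>0$ and $N\ge1$ such that
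\begin{equation}\label{slater}
G_n(\bar z)\ge c,\qquad\ip{v_n}{\bar z-y_n}\le-\frac1r\ip{\bar z}{\bar z-y_n}\le-\frac cr\qquad\forall\,n\ge N.
\end{equation}

\emph{Step 3: room to move towards every $x_m$.} Put $\psi(z)=\sup_{n\ge N}\ip{v_n}{z-y_n}$. This function is convex and lower semicontinuous. It is finite on $C$, because $M=A_\Theta$ gives
\[
\ip{v_n}{z-y_n}\le\Theta(y_n,z)\le-\Theta(z,y_n),
\]
and $\Theta(z,\cdot)$ is bounded below on bounded sets. By Baire's theorem, $\psi\le L$ on a relative neighbourhood in $C$ of some $z_1\in C$, for some $L\ge0$. Since $\{x_m\}$ is bounded, there is $\tau\in(0,1)$ with $\psi((1-\tau)z_1+\tau x_m)\le L$ for all $m$. For $t\in(0,1)$ put $\kappa=t\tau$ and
\[
q=\frac{(1-t)\bar z+t(1-\tau)z_1}{1-\kappa},\qquad q_m=(1-\kappa)q+\kappa x_m=(1-t)\bar z+t\big((1-\tau)z_1+\tau x_m\big).
\]
These points lie in $C$. The point $q$ lies on the segment $[\bar z,z_1]$ and tends to $\bar z$ as $t\to0$. By \eqref{slater}, the convexity of $\psi$ and the fact that each $G_n$ is $R$-Lipschitz, we can fix $t$ so small that
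\[
\psi(q)\le0,\qquad\psi(q_m)\le0\quad\forall\,m,\qquad G_n(q)>0\quad\forall\,n\ge N.
\]

\emph{Step 4: the Cauchy property.} Let $n\ge N$. By \eqref{basic}, $h_n\le0$ at $p$, at $q$ and at every $q_m$. So \eqref{kkt} gives $G_{n+1}\le s_nG_n$ at these points. Evaluating at $q$ shows that $s_n>0$. Put $\Pi_n=\prod_{k=N}^{n-1}s_k$. Then $G_n/\Pi_n$ is nonincreasing in $n$ at each of these points.

At $p$ this gives $\Pi_n\le|G_n(p)|/|G_N(p)|$, so $\Pi:=\sup_n\Pi_n<\infty$. At $q$ it shows that the positive numbers $\Gamma_n=G_n(q)/\Pi_n$ decrease to a limit. At $q_m$, since $G_m(x_m)=0$, it gives
\[
(1-\kappa)\Gamma_n+\kappa\,\frac{G_n(x_m)}{\Pi_n}\le(1-\kappa)\Gamma_m\qquad(n\ge m\ge N).
\]
Finally, $2G_n(x_m)=\|x_n-x_m\|^2+\|x_n\|^2-\|x_m\|^2\ge\|x_n-x_m\|^2$. Therefore
\[
\|x_n-x_m\|^2\le\frac{2\Pi}{\kappa}(\Gamma_m-\Gamma_n)\qquad(n\ge m\ge N),
\]
and $\{x_n\}$ is Cauchy. This contradiction proves that $R=\|p\|$, and hence that $x_n\to p$.
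\end{proof}

\begin{re}\label{family}
For finite families, as in \cite{AMOOZ}, one can keep all half-spaces, following \cite{TTK,BCW}. The argument is then routine. Suppose that finitely many problems as in Theorem \ref{cq} and finitely many continuous quasi-nonexpansive mappings $T_j:C\to C$ have a common solution. Let $w_{k,n}$ be the point \eqref{step} for the $k$th problem. Put $D_0=C$ and
\[
D_{n+1}=\Big\{z\in D_n:\ \max_{j,k}\big\{\|z-w_{k,n}\|,\|z-T_jx_n\|\big\}\le\|z-x_n\|\Big\},\qquad x_{n+1}=P_{D_{n+1}}x_0.
\]
The sets $D_n$ are nested and contain the common solutions. Hence $\|x_n-x_m\|^2\le\|x_n-x_0\|^2-\|x_m-x_0\|^2$ for $n\ge m$, and $\{x_n\}$ is Cauchy. Both $\|x_n-w_{k,n}\|$ and $\|x_n-T_jx_n\|$ are at most $2\|x_{n+1}-x_n\|$. By \eqref{size}, Lemma \ref{search} and continuity, the limit is a common solution, and so it is the one nearest to $x_0$.
\end{re}

\subsection*{\normalsize CONCLUSION}
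Theorem \ref{main} shows that the uniform continuity in the weak convergence theorem of Tseng \cite{Tseng} cannot be replaced by continuity, by local Lipschitz continuity, or even by $C^\infty$ smoothness with linear growth. It also shows that the finite-dimensional theorems of \cite{IS,SS99}, and that of \cite{JE} for a single operator, do not extend to Hilbert space. Theorem \ref{flow} and Corollary \ref{conv} remove uniform continuity from Tseng's theorem whenever the flow converges, in particular for convex minimization and for strongly monotone problems. Theorems \ref{hal} and \ref{cq} separate the two standard devices for strong convergence: on continuous monotone variational inequalities, with the same step and the same line search, Halpern's can fail and the hybrid one cannot. Theorem \ref{cq} and Remark \ref{family} thus give, in Hilbert space, the explicit treatment of continuous monotone mappings sought in \cite{AMOOZ}.

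We have not decided whether \eqref{halpern} can fail when $B$ is continuous and monotone on all of $H$, or whether Theorem \ref{cq} holds under (H) alone. Our positive results are proved only in Hilbert spaces.

\begin{thebibliography}{99}\small
\bibitem{AMOOZ} O. I. Agha Ibiam, L. O. Madu, E. U. Ofoedu, C. E. Onyi and H. Zegeye, Hybrid algorithm for nonlinear equilibrium, variational inequality and fixed point problems, \emph{Journal of Physical Research} 7 (2017), no. 1; arXiv version, December 2020.
\bibitem{AKT} K. Aoyama, Y. Kimura and W. Takahashi, Maximal monotone operators and maximal monotone functions for equilibrium problems, \emph{J. Convex Anal.} 15 (2008), 395--409.
\bibitem{BCW} H. H. Bauschke, J. Chen and X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
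\bibitem{BO} E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, \emph{Math. Student} 63 (1994), 123--145.
\bibitem{Bre} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{BL} H. Br\'ezis and P.-L. Lions, Produits infinis de r\'esolvantes, \emph{Israel J. Math.} 29 (1978), 329--345.
\bibitem{Bru} R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, \emph{J. Funct. Anal.} 18 (1975), 15--26.
\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math. Soc.} 73 (1967), 957--961.
\bibitem{Hau} Y. Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.
\bibitem{IN} A. N. Iusem and M. Nasri, Korpelevich's method for variational inequality problems in Banach spaces, \emph{J. Global Optim.} 50 (2011), 59--76.
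\bibitem{IS} A. N. Iusem and B. F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, \emph{Optimization} 42 (1997), 309--321.
\bibitem{JE} P. R. Johnstone and J. Eckstein, Projective splitting with forward steps only requires continuity, \emph{Optim. Lett.} 14 (2020), 229--247; arXiv:1809.07180.
\bibitem{Kho} E. N. Khobotov, Modification of the extra-gradient method for solving variational inequalities and certain optimization problems, \emph{USSR Comput. Math. Math. Phys.} 27 (1987), 120--127.
\bibitem{Kob} Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, \emph{J. Math. Soc. Japan} 27 (1975), 640--665.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, \emph{Ekonomika i Mat. Metody} 12 (1976), 747--756.
\bibitem{KS} R. Kraikaew and S. Saejung, Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces, \emph{J. Optim. Theory Appl.} 163 (2014), 399--412.
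\bibitem{MT} Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020), 1451--1472.
\bibitem{MR} F. Mu\~noz Garc\'ia and F. Rold\'an, Forward-reflected-backward algorithm with linesearch, arXiv:2607.20113.
\bibitem{NT06} N. Nadezhkina and W. Takahashi, Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings, \emph{SIAM J. Optim.} 16 (2006), 1230--1241.
\bibitem{NT03} K. Nakajo and W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, \emph{J. Math. Anal. Appl.} 279 (2003), 372--379.
\bibitem{PS} J. Peypouquet and S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, \emph{J. Convex Anal.} 17 (2010), 1113--1163.
\bibitem{SS99} M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems, \emph{SIAM J. Control Optim.} 37 (1999), 765--776.
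\bibitem{HPE} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.
\bibitem{SS00} M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, \emph{Math. Program.} 87 (2000), 189--202.
\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, \emph{J. Math. Anal. Appl.} 341 (2008), 276--286.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.
\end{thebibliography}

\end{document}
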